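\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ols}{\beta^{OLS}}
\newcommand{\supp}{\operatorname{supp}}

\title{Theoretical Limits of the Adaptive Overlapping Groups Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive overlapping grouped lasso of \citet{percival} takes its
weights from a norm minimizing decomposition of the least squares
estimate. We determine how far its oracle property extends, in two
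settings. (1) For growing dimension $p$, the worst case sample size
needed to select the true support is $p^{(3/2+o(1))p}$, even with an
orthonormal design and integer coefficients. The oracle property therefore
holds up to $p\sim\frac23\log n/\log\log n$, and beyond this threshold it
can fail for all tuning parameters at once. Groups of size four with
bounded overlap already require exponentially many observations. (2) For
fixed dimension, we find the limit law for every set of groups and every
target, with no uniqueness assumption, and we give necessary and sufficient
conditions for the oracle property. The published tuning condition turns
out to be insufficient, because spurious latent vectors can be of order
$n^{-1/3}$. Both results rest on a sharp stability bound for latent
decompositions.
\end{abstract}

\section{Introduction}

Let $\y=\X\beta^0+\epsilon$ be a linear model with $n$ observations and
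$p$ predictors, in which the support of $\beta^0$ is a union of known,
possibly overlapping, groups. The estimator of \citet{jacob} writes the
coefficient vector as a sum of latent vectors $v_g$, one for each group,
and applies the grouped lasso penalty of \citet{yuan} to them.

For disjoint groups, it is standard to reweight the penalty using an
initial estimate. The reweighted estimator has the oracle property: in the
limit it behaves like least squares on the true support
\citep{zou,nardi}. Selection guarantees for such estimators persist in high
dimension \citep{huang,wei}. \citet{percival} carried this idea over to
overlapping groups. He decomposed the least squares estimate into latent
vectors $v_g^{OLS}$ of minimal total norm, and gave group $g$ the weight
$\|v_g^{OLS}\|^{-\gamma}$. His Theorem 2 asserts the oracle property for
fixed $p$, under the same tuning conditions as for disjoint groups, when
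decompositions near $\beta^0$ are unique and that of $\beta^0$ uses only
groups inside the support.

These weights differ from other adaptive weights in that they solve an
optimization problem, whose sensitivity to noise decides how well they
work. \citet{obozinski} studied the continuity of this problem, without
rates. It is also a case of group basis pursuit, where a unique solution is
recovered at rate $\delta^{1/2}$ under noise of size $\delta$
\citep{fadili21}, and where uniqueness does not guarantee a linear rate
\citep{nghia24}. \citet{nghia26} analyze a small regularized inverse problem
governed by the same cubic balance as our example in
Section~\ref{sec:not}, so the exponent $2/3$ in an individual instance is
not new. We prove that this exponent is valid for every set of groups, find
the size of the constant in front of it, and derive the statistical
consequences. Our results are the following.

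\begin{enumerate}
\item A perturbation of size $\delta$ moves the latent norms by at most
  $k^{h/2}\delta^{2/3}$, up to a polynomial factor. Here $k$ is the largest
  group size and $h$ is the size of the support. Neither exponent can be
  improved.
\item As $k\to\infty$, the worst case sample size of the adaptive procedure
  is $k^{(3/2+o(1))p}$. The lower bound holds for targets satisfying
  Percival's assumptions, and for all tuning parameters simultaneously. It
  uses the ill-conditioned matrices of \citet{alonvu}, which extend a
  construction of \citet{hastad}.
\item For fixed $p$, the weights exhibit exactly three rates, and we
  identify which predictors receive each one. This characterizes the oracle
  property. It removes the uniqueness assumption from Percival's Theorem 2,
  and shows that the theorem is false without a stronger tuning condition.
\end{enumerate}

Sections~\ref{sec:not} and~\ref{sec:est} set up the notation and the
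estimator. Section~\ref{sec:fin} contains the finite sample bounds and
Section~\ref{sec:asy} the fixed dimension theory. Section~\ref{sec:ex}
describes the examples behind the lower bounds. The remaining proofs are in
the appendix.

\section{Notation}\label{sec:not}

Let $\G$ be a collection of $M$ distinct subsets of $\I=\{1,\dots,p\}$, each
of size at most $k$, whose union is $\I$. For $x\in\R^p$ and
$g\subseteq\I$, let $x_g$ agree with $x$ on $g$ and vanish elsewhere; we
identify it with the subvector when convenient. We write
$x(g)=\sum_{i\in g}x_i$. The Euclidean norm is $\|\cdot\|$, the indicator of
$g$ is $\one_g$, and the coordinate vectors are $e_i$. The overlapping
grouped norm is
\[
\Omega(\beta)=\|\beta\|_{2,1,\G}
=\min\Big\{\sum_{g\in\G}\|v_g\|:\ \sum_{g\in\G}v_g=\beta,\
\supp(v_g)\subseteq g\Big\}\le\|\beta\|_1 .
\]
Let $\Lambda(\beta)$ be the set of vectors $\eta=(\|v_g\|)_{g\in\G}$ arising
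from minimizing decompositions. Given $\eta$, the \emph{load} of predictor
$i$ is
\[
\zeta_i=\sum_{g\ni i}\eta_g .
\]
The loads of $\eta^0,\bar\eta,\eta^*$ are written
$\zeta^0,\bar\zeta,\zeta^*$. We need the following facts from
\citet{jacob} and \citet{obozinski}, whose short proof we recall.

\begin{lem}\label{lem:dual}
For each $\beta$ there is a unique $\alpha$ with
$\supp(\alpha)\subseteq\supp(\beta)$, $\max_g\|\alpha_g\|\le1$ and
$\alpha^T\beta=\Omega(\beta)$. Every minimizing decomposition has
$v_g=\eta_g\alpha_g$. With $a_i=\alpha_i^2$,
\begin{equation}\label{eq:kkt1}
\beta_i=\alpha_i\zeta_i,\qquad a(g)\le1,\qquad
a(g)=1\ \text{ whenever }\eta_g>0,
\end{equation}
and
\begin{equation}\label{eq:poly}
\Lambda(\beta)=\Big\{\eta\ge0:\ \sum_{g\ni i}\eta_g=\beta_i/\alpha_i
\text{ for }i\in\supp(\beta),\quad\sum_g\eta_g=\Omega(\beta)\Big\}.
\end{equation}
\end{lem}

\begin{proof}
The dual norm of $\Omega$ is $\max_g\|\alpha_g\|$. Take a dual maximizer and
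set it to zero off $\supp(\beta)$. For a minimizing decomposition, equality
in $\sum_g\alpha^Tv_g\le\sum_g\|v_g\|$ forces $v_g=\eta_g\alpha_g$. This
gives \eqref{eq:kkt1}, the uniqueness of $\alpha$, and one inclusion in
\eqref{eq:poly}. Conversely, for $\eta$ in the right side of
\eqref{eq:poly}, the vectors $\eta_g\alpha_g$ sum to $\beta$ and have norms
at most $\eta_g$. They are therefore minimizing, with norms exactly
$\eta_g$.
\end{proof}

Throughout, $\beta^0\ne0$, $H=\supp(\beta^0)$ and $h=|H|$, and
$\alpha^0,a^0$ are the dual quantities of $\beta^0$. A group is \emph{tight}
if $a^0(g)=1$. Define
\[
H_1=\bigcup\{g:\eta^0_g>0\text{ for some }\eta^0\in\Lambda(\beta^0)\},
\qquad H_2=\bigcup\{g: g\text{ is tight}\}.
\]
Then $H\subseteq H_1\subseteq H_2$. These are the unions of the strong and
weak group-supports of \citet{obozinski}. Assumption 4 of \citet{percival}
says that $H_1=H$ and that every vector near $\beta^0$ has a unique
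minimizing decomposition. We call it \emph{Percival's condition}.

A small example shows the basic effect. Let
\begin{equation}\label{eq:five}
\G=\{\{1,2\},\{2,3,4\},\{4,5\}\},\qquad\beta^0=(1,1,0,1,1).
\end{equation}
Here $\alpha^0=\beta^0/\sqrt2$ and $\eta^0=(\sqrt2,0,\sqrt2)$. The loads on
$H$ determine $\eta$, so Percival's condition holds. The middle group is
unused but tight, so $H_2=\I$. At $\beta=(1,1,\tau,1,1)$ with $\tau\neq0$,
symmetry gives $\eta=(x,z,x)$, and \eqref{eq:kkt1} reads
\[
x^{-2}+(x+z)^{-2}=1=2(x+z)^{-2}+\tau^2z^{-2}.
\]
As $\tau\to0$ we get $\tau^2z^{-2}=x^{-2}-(x+z)^{-2}\sim z/\sqrt2$. Thus the
middle latent vector has norm $z\sim2^{1/6}|\tau|^{2/3}$, far larger than
the perturbation that created it.

\section{Adaptive Overlapping Grouped Lasso}\label{sec:est}

Let $\ols=(\X^T\X)^{-1}\X^T\y$, and let $\eta\in\Lambda(\ols)$ be any
measurable choice. For $\lambda,\gamma>0$ put
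$\mu_g=\lambda\eta_g^{-\gamma}$. The adaptive estimator is
$\hb=\sum_g\widehat v_g$, where $(\widehat v_g)$ minimizes
\[
\frac1n\Big\|\y-\X\sum_gv_g\Big\|^2+2\sum_g\mu_g\|v_g\|
\quad\text{subject to }\supp(v_g)\subseteq g .
\]
As in \citet{percival}, a group with $\eta_g=0$ has infinite weight and is
excluded. With $\xi=\X^T(\y-\X\hb)/n$, the optimality conditions are
\begin{equation}\label{eq:kkt2}
\|\xi_g\|\le\mu_g,\qquad \widehat v_g=\phi_g\xi_g\text{ with }\phi_g\ge0,
\qquad\phi_g=0\text{ if }\|\xi_g\|<\mu_g .
\end{equation}
Let $\bar\mu_j=\min_{g\ni j}\mu_g$ be the lowest price at which predictor
$j$ can enter the model. Then
\begin{equation}\label{eq:price}
|\xi_j|\le\bar\mu_j,\qquad\xi_j\hb_j\ge0,\qquad
\lambda\zeta_j^{-\gamma}\le\bar\mu_j\le\lambda(\zeta_j/M)^{-\gamma}.
\end{equation}
The procedure thus separates $H$ from its complement by means of the loads
of $\ols$.

\section{Finite Sample Bounds}\label{sec:fin}

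Our first result is deterministic and places no condition on the groups. By
homogeneity, its condition on $\beta^0$ is only a choice of scale.

\begin{thm}\label{thm:stab}
Suppose $\min_{i\in H}|\beta_i^0|\ge1$, and let $L=\|\beta^0\|_1$. If
$\delta=\|\beta-\beta^0\|_1\le1/2$, then for every $\eta\in\Lambda(\beta)$
there is $\bar\eta\in\Lambda(\beta^0)$ with
\[
\|\eta-\bar\eta\|_1\le40\,L^7\,k^{h/2}\,\delta^{2/3}.
\]
\end{thm}

To isolate the effect of the groups, we take the most favorable design and
noise.

\begin{asm}\label{asm:orth}
$\X^T\X=nI_p$, and the entries of $\epsilon$ are independent standard
normal variables.
\end{asm}

Let $\mathcal C(p,k)$ be the class of pairs $(\G,\beta^0)$ on $p$ predictors
with groups of size at most $k$, with $1\le|\beta^0_i|\le p^2$ for $i\in H$,
and with $H_1=H$. Theorem~\ref{thm:law} below shows that the last condition
is necessary even for fixed $p$. On this class, thresholding $\ols$ at $1/2$
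recovers $H$ from $O(\log p)$ observations.

We say that the procedure \emph{fails completely} on a data set if there
are $i\in H$ and $j\notin H$ with $\ols_i\ols_j\ne0$ such that
\begin{equation}\label{eq:fail}
\hb_j/\ols_j=\hb_i/\ols_i\qquad\text{for all }\lambda>0\text{ and all }\gamma>0.
\end{equation}
A null coefficient is then shrunk by the same factor as a true one. In
particular $\supp(\hb)\ne H$ under every tuning rule, including rules that
use the data or know $\beta^0$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:orth} hold, fix $c\in(0,3/4)$, and let $p\to\infty$
with $2\le k\le p$.
\begin{enumerate}
\item[(a)] Fix $\gamma>0$ and take $\lambda=n^{-1/2}p^{-1}(2M)^{-\gamma}$.
  If $n\ge k^{(3/2+c)p}$, then with probability tending to one, uniformly
  over $\mathcal C(p,k)$,
  \[
  \supp(\hb)=H\qquad\text{and}\qquad\sqrt n\,\|\hb_H-\ols_H\|\le p^{-1/2}.
  \]
\item[(b)] Suppose $k\to\infty$. There are pairs in $\mathcal C(p,k)$, with
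  integer $\beta^0$ and satisfying Percival's condition, for which the
  procedure fails completely with probability tending to one, uniformly
  over $k^{cp}\le n\le k^{(3/2-c)p}$.
\item[(c)] For $k=4$, the conclusion of (b) holds over $2^p\le n\le3^p$. In
  these examples each predictor lies in at most $8$ groups, and the entries
  of $\beta^0$ lie in $\{0,1,\dots,43\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:thr}
Let Assumption~\ref{asm:orth} hold, fix $c\in(0,2/3)$, and let $p\to\infty$.
If
\[
p\le\Big(\frac23-c\Big)\frac{\log n}{\log\log n},
\]
the conclusion of Theorem~\ref{thm:main}(a) holds over $\mathcal C(p,p)$. If
$p\ge(\frac23+c)\log n/\log\log n$, there are pairs in $\mathcal C(p,p)$
satisfying Percival's condition for which the procedure fails completely
with probability tending to one.
\end{cor}

The proofs are in Appendix~\ref{app:fin}. Several comments are in order.

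\begin{enumerate}
\item \emph{The constant $3/2$ combines two effects.} A tight group turns
  noise of size $n^{-1/2}$ into a latent vector of size $n^{-1/3}$, as in
  \eqref{eq:five}. The overlap pattern can then amplify this vector by
  $k^{p/2}$. The product is of order one at $n=k^{3p/2}$.
\item \emph{Both exponents in Theorem~\ref{thm:stab} are sharp.} Example
  \eqref{eq:five} shows this for $2/3$. In the examples for part (b),
  $h\sim p$, $L\le p^3$, and Lemma~\ref{lem:switch} supplies a perturbation
  with $\delta^{2/3}=k^{-(1/2+o(1))h}$ that changes a latent norm by at
  least one. So $k^{h/2}$ cannot be replaced by $k^{(1/2-c)h}$.
\item \emph{The exponential cost comes from the support.} The proof of
  part (a) needs only $n\ge M^3p^{C}k^{3h/2}$, where $C$ depends on
  $\gamma$.
\item \emph{Every estimator of the decomposition meets the same obstacle.}
  In the examples, one latent vector of $\beta^0$ is the indicator of a
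  group. By Lemma~\ref{lem:window}, that latent vector is zero for a second
  target at distance $o(n^{-1/2})$ from $\beta^0$. The two data
  distributions are at total variation distance $o(1)$, so no method can
  distinguish the two decompositions in the stated range of $n$.
\end{enumerate}

\section{Asymptotic Results}\label{sec:asy}

We now fix $p$, $\G$, $\beta^0$ and $\gamma$, let $\lambda=\lambda_n$ be
deterministic, and let $n\to\infty$. We assume nothing about the groups.

\begin{asm}\label{asm:fixed}
$\X^T\X/n\to\M$ with $\M$ positive definite, and the largest row norm of
$\X$ is $o(\sqrt n)$. The errors are i.i.d.\ with mean zero and variance
$\sigma^2\in(0,\infty)$.
\end{asm}

Write $Y_n\asymp_pb_n$ if both $Y_n/b_n$ and $b_n/Y_n$ are $O_p(1)$.

\begin{thm}\label{thm:rates}
Under Assumption~\ref{asm:fixed}, the loads of any minimizing decomposition
of $\ols$ satisfy
\[
\zeta_j\asymp_p
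\begin{cases}
1,&j\in H_1,\\
n^{-1/3},&j\in H_2\setminus H_1,\\
n^{-1/2},&j\notin H_2.
\end{cases}
\]
\end{thm}

For $E\subseteq\I$, let $\M_E$ be the corresponding principal submatrix. By
the \emph{oracle property} we mean the conclusion of Percival's Theorem 2:
$\sqrt n(\hb-\beta^0)_H$ converges in law to $N(0,\sigma^2\M_H^{-1})$, and
$\sqrt n\,\hb_{H^c}\to0$ in probability.

\begin{thm}\label{thm:law}
Let Assumption~\ref{asm:fixed} hold, and let $\sqrt n\lambda\to0$.
\begin{enumerate}
\item[(a)] In each of the three regimes below, define
\[
E=\begin{cases}
H_1&\text{if }n^{1/2+\gamma/3}\lambda\to\infty,\\
H_2&\text{if }n^{1/2+\gamma/3}\lambda\to0\text{ and }
      n^{1/2+\gamma/2}\lambda\to\infty,\\
\I&\text{if }n^{1/2+\gamma/2}\lambda\to0.
\end{cases}
\]
Then $\mathbb P(\supp(\hb)=E)\to1$, and $\sqrt n(\hb-\beta^0)_E$ converges
in law to $N(0,\sigma^2\M_E^{-1})$.
\item[(b)] Suppose $H\ne\I$. The oracle property holds if and only if either
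\[
H=H_2\ \text{ and }\ n^{1/2+\gamma/2}\lambda\to\infty,\qquad\text{or}\qquad
H=H_1\ne H_2\ \text{ and }\ n^{1/2+\gamma/3}\lambda\to\infty .
\]
\end{enumerate}
\end{thm}

The proofs are in Appendix~\ref{app:asy}. We note three consequences.

\begin{enumerate}
\item \emph{The published tuning condition is insufficient.} In example
  \eqref{eq:five}, take $\gamma=1$ and $\lambda=n^{-9/10}$. The hypotheses
  of Percival's Theorem 2 hold. Nevertheless $E=H_2=\I$, so the null
  predictor is selected with probability tending to one, and the limit law
  is that of unpenalized least squares. The step that fails is his Lemma 5,
  which asserts $\|v_g^{OLS}\|=O_p(n^{-1/2})$ for groups meeting both $H$
  and $H^c$.
\item \emph{Uniqueness is unnecessary.} If $\sqrt n\lambda\to0$ and
  $n^{1/2+\gamma/3}\lambda\to\infty$, the oracle property is equivalent to
  $H_1=H$. Nested or redundant groups matter only insofar as they enlarge
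  $H_1$.
\item \emph{Other weights avoid these difficulties.} Replace $\eta_g$ by
  $\min_{i\in g}|\ols_i|$, a direct variant of the weights of \citet{zou},
  and suppose only that $H$ is a union of groups. Then
  $\bar\mu_j=O_p(\lambda)$ on $H$, while
  $\bar\mu_j\ge\lambda|\ols_j|^{-\gamma}$ off $H$. Lemma~\ref{lem:second}
  gives the oracle property under Percival's original tuning conditions.
  The proof of Theorem~\ref{thm:main}(a) also goes through with $M$ replaced
  by $1$ and $\psi$ by $p/\sqrt n$, so a sample size polynomial in $p$
  suffices.
\end{enumerate}

\section{Examples}\label{sec:ex}

We turn an arbitrary ill-conditioned $0/1$ matrix into a set of groups. A
group $T$ plays the part of the middle group in \eqref{eq:five}. Its
spurious latent vector is amplified until a group $S$, which contains a null
predictor, entirely displaces a group $P$ that the true model needs.

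Let $q\ge3$, and let $A$ be an invertible $N\times N$ matrix with entries in
$\{0,1\}$ and column sums at most $q$. We view its rows as predictors and
its columns as sets. Let
\[
\Delta=\max_{g,i}|(A^{-1})_{gi}|=|(A^{-1})_{g_*i_*}|,
\]
and assume that $\Delta\ge1$ and that column $g_*$ has at most $q-1$ ones.

\paragraph{The core.} Let $\K$ consist of the rows of $A$, two predictors
$x_1,x_2$, and a set $Q$ of $q+1$ predictors. Its size is $m=N+q+3$. Form
$m$ \emph{core sets}:
\begin{enumerate}
\item[(i)] the columns of $A$, with $x_1$ added to $g_*$;
\item[(ii)] the sets $\{x_1,x_2\}$ and $\{x_2\}$;
\item[(iii)] all subsets of $Q$ of size $q$.
\end{enumerate}
Fill each set of type (i) or (ii) up to size $q$ with elements of $Q$. Let
$\nu\le N+2$ be the number of sets that need filling.

The incidence matrix $B$ of the core sets is block lower triangular. Its
diagonal blocks are $A$,
$\bigl(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr)$ and $J-I$, where
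$J$ is the all-ones matrix. The last block has inverse $J/q-I$, whose
absolute row sums are below $2$. So $B$ is invertible.

Put $u=-B^{-1}e_{i_*}$. Solving block by block gives $|u_g|\le\Delta$ for
type (i) and $|u_g|\le2\nu\Delta$ for type (iii). The two sets of type (ii)
receive the values $-u_{g_*}$ and $u_{g_*}$. Name them $S$ and $P$ so that
$u_S=\Delta$ and $u_P=-\Delta$. Let $w$ be row $S$ of $B^{-1}$. Up to sign,
its entries are entries of row $g_*$ of $A^{-1}$, zeros and ones. Hence
\begin{equation}\label{eq:w}
B^Tw=e_S,\qquad w_{i_*}=-\Delta,\qquad\|w\|_\infty=\Delta .
\end{equation}

\paragraph{The groups.} Take a new set $R$ of $q$ predictors, an element
$r\in R$, and two further predictors $s,t$. The collection $\G$ consists of
the core sets, with $s$ added to $S$, together with
\[
R\qquad\text{and}\qquad T=\{i_*,t\}\cup(R\setminus\{r\}).
\]
There are $p_0=N+2q+5$ predictors, and all groups have size $q$ or $q+1$.
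The predictor $x_2$ lies only in $S$ and $P$, and $s$ lies only in $S$.

\paragraph{The target.} Let $\beta^0=\sum_g\theta_g\one_g$, where
\[
\theta_S=\theta_T=0,\qquad\theta_P=\theta_R=1,\qquad
\theta_g=2\text{ for type (i)},\qquad\theta_g=2\nu+1\text{ for type (iii)}.
\]
Its support is $H=\K\cup R$, and its entries are integers at most $p_0^2$.
Every group meets $H$ in exactly $q$ predictors. The vector
$\alpha^0=\one_H/\sqrt q$ is therefore dual feasible, and
$(\alpha^0)^T\beta^0=\sum_g\|\theta_g\one_g\|$. So the displayed
decomposition is minimizing, $\eta^0=\sqrt q\,\theta$, and all groups are
tight.

The loads on $H$ determine $\eta$: the load of $r$ gives $\eta_R$, another
load in $R$ then gives $\eta_T$, and $B$ is invertible. By
Lemma~\ref{lem:dual}, every vector with no zero entry on $H$ has a unique
minimizing decomposition. Thus Percival's condition holds. Finally, set
\[
\rho=q^{m/2}/\Delta .
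\]

\begin{lem}\label{lem:switch}
For this pair $(\G,\beta^0)$, let $\delta=\|\beta-\beta^0\|_1$ and suppose
that
\[
27p_0^{16}\rho\,\delta^{2/3}\le1\qquad\text{and}\qquad
|\beta_t|^{2/3}>4p_0^3(\delta+\Delta^{-1}).
\]
Then the minimizing decomposition of $\beta$ has $\eta_P=0$.
\end{lem}

Once $P$ is excluded, the true predictor $x_2$ can enter the model only
together with the null predictor $s$. This is the source of
\eqref{eq:fail}.

\section{Discussion and Conclusions}

For fixed dimension, weights taken from the latent decomposition need less
than was assumed of the groups, and more than was assumed of the tuning.
For growing dimension, their uniform guarantee ends at
$p\sim\frac23\log n/\log\log n$. The design and the signal strength play no
part in this failure, and the same penalty succeeds with other weights. The
cause is the conditioning of the overlap pattern, which is not controlled by
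bounding the group size and the number of groups per predictor.

These are worst case statements. Our examples have tight groups that reach
outside the support, and we make no claim about randomly drawn targets. We
have not optimized the polynomial factors. The exponent in
Theorem~\ref{thm:main} is sharp as $k\to\infty$; for $k=4$ our bounds place
the base of the exponential between $3$ and $8$.

\appendix
\section{Proofs}

\subsection{Finite Sample Results}\label{app:fin}

\subsubsection{Auxiliary Lemmas}

Let $\eta\in\Lambda(\beta)$ and $\eta^0\in\Lambda(\beta^0)$. Define
$D_i=a_i^0-a_i$ for $i\in H$ and $D_i=0$ otherwise, so that
$D(g)=a^0(g)-a(g\cap H)$.

\begin{lem}\label{lem:load}
Under the hypotheses of Theorem~\ref{thm:stab},
\begin{equation}\label{eq:lin}
\zeta_i-\zeta_i^0=\omega_iD_i+f_i\quad(i\in H),\qquad\text{where }\
\tfrac14\le\omega_i\le2L^3,\quad\|f\|_1\le L\delta .
\end{equation}
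Moreover $\|D\|_1\le4L^2\delta^{2/3}$ and
$\|\zeta_H-\zeta^0_H\|_1\le9L^5\delta^{2/3}$.
\end{lem}

\begin{proof}
For $i\in H$ we have $1/2\le|\beta_i|\le\zeta_i\le\Omega(\beta)\le2L$, and
$|\alpha_i^0|=|\beta_i^0|/\zeta_i^0\ge1/L$. Since
$\zeta_i=|\beta_i|/|\alpha_i|$, \eqref{eq:lin} holds with
\[
\omega_i=\frac{\zeta_i}{|\alpha_i^0|(|\alpha_i|+|\alpha_i^0|)},\qquad
f_i=\frac{|\beta_i|-|\beta_i^0|}{|\alpha_i^0|}.
\]
Let $d=\|D\|_1$, so that $d\le h\le L$. If $\eta_g^0>0$, then
$D(g)=1-a(g\cap H)\ge0$. If $\eta_g>0$, then
$D(g)\le1-a(g\cap H)=a(g\setminus H)$. As also $D(g)\le d$, in this case
\[
D(g)\le\sqrt{d\,a(g\setminus H)}\le\sqrt d\sum_{j\in g\setminus H}|\alpha_j|.
\]
Summing over groups,
\[
\sum_{i\in H}D_i(\zeta_i-\zeta_i^0)=\sum_g(\eta_g-\eta_g^0)D(g)
\le\sqrt d\sum_{j\notin H}\zeta_j|\alpha_j|
=\sqrt d\sum_{j\notin H}|\beta_j|\le\sqrt d\,\delta .
\]
By \eqref{eq:lin} and the Cauchy--Schwarz inequality, the left side is at
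least $d^2/(4h)-dL\delta$. Hence
$d^{3/2}\le4h(1+L\sqrt d)\delta\le8L^3\delta$, which is the bound on $D$.
Then \eqref{eq:lin} gives
$\|\zeta_H-\zeta_H^0\|_1\le8L^5\delta^{2/3}+L\delta\le9L^5\delta^{2/3}$.
\end{proof}

The next lemma is a standard quantitative form of the bound of
\citet{hoffman}; compare \citet{cook}.

\begin{lem}\label{lem:hoff}
Let $F$ be an integer matrix with $l$ rows, all of whose minors have
absolute value at most $\Theta$, where $\Theta\ge1$. For any
$\eta,\eta^0\ge0$ there is $\bar\eta\ge0$ with $F\bar\eta=F\eta^0$ and
$\|\bar\eta-\eta\|_1\le l\Theta\|F\eta-F\eta^0\|_1$.
\end{lem}

\begin{proof}
Every vector in a linear subspace is a sum of vectors of minimal support in
that subspace, each of which agrees with it in sign wherever the summand is
nonzero \citep{rockafellar}. Apply this to
$(\eta^0-\eta,\ F\eta-F\eta^0)$ in the kernel of $[F\ I]$, obtaining
summands $(x^j,z^j)$. Put $\bar\eta=\eta+\sum_{j:z^j\ne0}x^j$. This vector
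lies coordinatewise between $\eta$ and $\eta^0$, and
$F\bar\eta=F\eta-\sum_jz^j=F\eta^0$.

By Cramer's rule, each summand is proportional to an integer vector with at
most $l+1$ nonzero entries, all bounded by $\Theta$. So
$\|x^j\|_1\le l\Theta\|z^j\|_1$ whenever $z^j\neq0$. The agreement of signs
gives $\sum_j\|z^j\|_1=\|F\eta-F\eta^0\|_1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stab}}

Let $F$ be the incidence matrix of $\G$, restricted to the rows in $H$, with
a row of ones appended. Then $F\eta=(\zeta_H,\Omega(\beta))$. By
\eqref{eq:poly}, $\Lambda(\beta^0)=\{\bar\eta\ge0:F\bar\eta=F\eta^0\}$.
Hadamard's inequality bounds the minors that avoid the last row by
$k^{h/2}$. Expanding along that row bounds the others by $(h+1)k^{h/2}$.
Lemma~\ref{lem:load} and $|\Omega(\beta)-\Omega(\beta^0)|\le\delta$ give
$\|F\eta-F\eta^0\|_1\le10L^5\delta^{2/3}$. Now apply Lemma~\ref{lem:hoff},
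using $(h+1)^2\le4L^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:switch}}

Let $B'$ be $B$ with row $i_*$ and column $S$ deleted. By Cramer's rule,
$|\det B'|=\Delta|\det B|\ge\Delta$. By Hadamard's inequality, all minors of
$B$ are at most $q^{m/2}$ in absolute value. So $\rho\ge1$, and the entries
of $(B')^{-1}$ are bounded by $\rho$. In particular $\delta\le1/2$, and
Lemma~\ref{lem:load} applies with $L\le p_0^3$. It gives
\[
\Gamma:=\|\zeta_H-\zeta_H^0\|_1\le9p_0^{15}\delta^{2/3}\le\frac1{3p_0\rho}.
\]
Let $z$ be the restriction of $\eta-\eta^0$ to the core groups. The only
other group meeting $\K$ is $T$, so
\begin{equation}\label{eq:core}
\zeta_\K-\zeta^0_\K=Bz+\eta_Te_{i_*}.
\end{equation}

\emph{Step 1: every core group other than $S$ and $P$ has $\eta_g>0$.}
The vector $z'=z-(\eta_S/\Delta)u$ has $z'_S=0$. By \eqref{eq:core},
$(Bz')_i=\zeta_i-\zeta_i^0$ for $i\ne i_*$. Hence
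$\|z'\|_\infty\le\rho\Gamma$. Also
$\eta_S\le\zeta_{x_2}\le\sqrt q+\Gamma$. Groups of types (i) and (iii) have
$|u_g|/\Delta\le\theta_g-1\le2p_0$, and therefore
\[
\eta_g\ge\sqrt q\,\theta_g-(\sqrt q+\Gamma)(\theta_g-1)-\rho\Gamma
\ge\sqrt q-(2p_0+\rho)\Gamma\ge\sqrt q-1>0 .
\]

Suppose from now on, for a contradiction, that $\eta_P>0$.

\emph{Step 2: an upper bound on $\eta_T$.} Each core group $g\ne S$ lies in
$H$ and has $a(g)=a^0(g)=1$, so $D(g)=0$. Also
$\kappa:=D(S)=1-a(S\cap H)\ge0$. Thus $B^TD_\K=\kappa e_S$, that is,
$D_\K=\kappa w$. In particular $D_{i_*}\le0$. Multiply \eqref{eq:core} by
$w^T$, and use \eqref{eq:w} and \eqref{eq:lin}:
\[
\eta_S-\Delta\eta_T=\kappa\sum_{i\in\K}\omega_iw_i^2+w^Tf_\K
\ge-\Delta L\delta .
\]
Since $\eta_S\le\Omega(\beta)\le2L$, we obtain $\eta_T\le L\delta+2L/\Delta$.

\emph{Step 3: a lower bound on $\eta_T$.} The predictors $r$ and $t$ lie
only in $R$ and $T$ respectively, and $\beta_r\beta_t\ne0$. So
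$\eta_R,\eta_T,a_t>0$, and \eqref{eq:kkt1} gives $D(R)=0$ and
\[
a_t=1-a(T\cap H)=D(T)=D_{i_*}+D(R)-D_r\le-D_r .
\]
Thus $D_r<0$, and some $i\in R\setminus\{r\}$ has $D_i>0$. As
$\zeta^0_i=\zeta^0_r$, \eqref{eq:lin} yields
\[
\eta_T=\zeta_i-\zeta_r=\omega_iD_i-\omega_rD_r+f_i-f_r\ge a_t/4-L\delta .
\]
Combining the two bounds,
\[
\beta_t^2=a_t\eta_T^2\le4(\eta_T+L\delta)^3\le32L^3(\delta+\Delta^{-1})^3 .
\]
Since $L\le p_0^3$, this contradicts the second hypothesis. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Under Assumption~\ref{asm:orth}, $Z=\sqrt n(\ols-\beta^0)$ is standard
normal and $\xi=\ols-\hb$. Since $\mathbb E|Z_1|<1$, the event
$\|Z\|_1\le p$ has probability tending to one.

\emph{Part (a).} On this event $\|\ols-\beta^0\|_1\le p/\sqrt n\le1/2$.
Because $H_1=H$ and $L\le p^3$, Theorem~\ref{thm:stab} shows that every
$g\not\subseteq H$ has
\[
\eta_g\le\psi:=40p^{22}k^{h/2}n^{-1/3}\le40p^{22}k^{-cp/3}.
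\]
We have $M\le\min\{2^p,(p+1)^k\}=k^{o(p)}$: use the first bound when
$k>\sqrt p$ and the second otherwise. So $(2M\psi)^{-\gamma}>2p^2$ for large
$p$.

For $i\in H$ we have $\zeta_i\ge1/2$, and \eqref{eq:price} gives
$|\xi_i|\le\lambda(2M)^\gamma=1/(p\sqrt n)$. This proves the bound on
$\hb_H-\ols_H$, and shows that $\hb_i\ne0$. For $j\notin H$, the relation
$\xi_j\hb_j\ge0$ gives $|\xi_j|\le|\ols_j|$. Therefore
$\|\xi\|\le2p/\sqrt n$. Every $g\not\subseteq H$ has
$\mu_g\ge(2M\psi)^{-\gamma}/(p\sqrt n)>\|\xi\|$, so $\widehat v_g=0$ by
\eqref{eq:kkt2}. This proves (a).

\medskip
For the lower bounds we use the following consequence of
Lemma~\ref{lem:switch}.

\begin{lem}\label{lem:window}
Consider the example of Section~\ref{sec:ex}, with $p_0\ge27^3$ and
\begin{equation}\label{eq:window}
p_0^{51}\rho^3\le n\le p_0^{-12}\Delta^3 .
\end{equation}
If $\|z\|_1\le p_0$ and $|z_t|\ge1/p_0$, then $\beta^0+z/\sqrt n$ has
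$\eta_P=0$. Under Assumption~\ref{asm:orth}, the procedure fails completely
with probability tending to one as $p_0\to\infty$, uniformly over
\eqref{eq:window}.
\end{lem}

\begin{proof}
Here $\delta\le p_0n^{-1/2}$ and $|\beta_t|^{2/3}\ge p_0^{-2/3}n^{-1/3}$.
The first hypothesis of Lemma~\ref{lem:switch} holds if
$n\ge27^3p_0^{50}\rho^3$. The second holds if $n>8^6p_0^{28}$ and
$n<\Delta^3/(8^3p_0^{11})$. All three inequalities follow from
\eqref{eq:window}.

With probability tending to one, $z=Z$ satisfies the two conditions and
$\ols_{x_2}\ols_s\ne0$. Then $\mu_P=\infty$ for all $\lambda$ and $\gamma$,
and $S$ is the only remaining group that contains $x_2$ or $s$. For
$j\in\{x_2,s\}$, \eqref{eq:kkt2} gives $\hb_j=\phi_S(\ols_j-\hb_j)$. Both
ratios in \eqref{eq:fail} thus equal $\phi_S/(1+\phi_S)$.
\end{proof}

The dimension can be raised from $p_0$ to any $p\ge p_0$ by adding null
predictors as singleton groups. Both stages of the procedure then separate
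across the old and new predictors. So Lemma~\ref{lem:window} and Percival's
condition continue to hold.

\emph{Part (b).} \citet{alonvu} proved that the largest possible absolute
value $\chi(b)$ of an entry of the inverse of an invertible $b\times b$
matrix with entries in $\{0,1\}$ satisfies $\chi(b)=b^{(1/2+o(1))b}$. Put
\[
q=\min\{k-1,\lfloor p/\log p\rfloor\},\qquad b=q-1,\qquad
\ell=\lfloor(p-2q-5)/b\rfloor,\qquad N=\ell b .
\]
Then $\log b\sim\log k$, $N\sim p$ and $p_0\le p$. Choose a $b\times b$
matrix $A_0$ with entries in $\{0,1\}$ and $|(A_0^{-1})_{g_0i_0}|=\chi(b)$.
Let $A$ be block bidiagonal, with $\ell$ diagonal blocks $A_0$ and with
subdiagonal blocks $e_{i_0}e_{g_0}^T$. Its column sums are at most $q$, and
at most $q-1$ in the last block. The blocks of $A^{-1}$ lying $j$ steps
below the diagonal equal
\[
(-1)^jA_0^{-1}\big(e_{i_0}e_{g_0}^TA_0^{-1}\big)^j .
\]
Up to sign, each entry of such a block is a product of $j+1$ entries of
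$A_0^{-1}$, and the $(g_0,i_0)$ entry has absolute value $\chi(b)^{j+1}$.
Hence $\Delta=\chi(b)^\ell$, attained with $g_*$ in the last block, and $A$
meets the requirements of Section~\ref{sec:ex}. We have
\[
\Delta=k^{(1/2+o(1))p},\qquad\rho=q^{m/2}/\Delta=k^{o(p)} .
\]
For large $p$, the range \eqref{eq:window} therefore contains
$[k^{cp},k^{(3/2-c)p}]$.

\emph{Part (c).} Take $q=3$ and $N=p-11$, and let column $j$ of $A$ be the
set $\{j,j+1,j+3\}\cap\{1,\dots,N\}$. Then $A^{-1}$ is lower triangular,
with the constant value $(-1)^jz_j$ on its $j$th subdiagonal, where
\[
z_0=z_1=z_2=1,\qquad z_j=z_{j-1}+z_{j-3}.
\]
So $\Delta=z_{N-1}$, attained with $g_*$ the last column, which has a single
one. Since $1.46^3<1.46^2+1$, induction gives $z_j\ge1.46^{j-2}$. For large
$p$ it follows that $\Delta^3\ge3.1^p$ and
$\rho^3\le(3^{3/2}/3.1)^p<1.7^p$. Thus \eqref{eq:window} contains
$[2^p,3^p]$.

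Only the last three columns and the two sets of type (ii) need filling, so
$\nu=5$. An element of $Q$ lies in at most $5+3$ groups, and its coefficient
is at most $5\cdot2+3\cdot11=43$. Every other predictor lies in at most $4$
groups and has coefficient at most $6$. \qed

\subsubsection{Proof of Corollary~\ref{cor:thr}}

In the first case $p\log p\le(2/3-c)\log n$, so Theorem~\ref{thm:main}(a)
applies with $k=p$. In the second, let
$p'=\lfloor(2/3+c)\log n/\log\log n\rfloor$. Then
$\log n/(p'\log p')\to(2/3+c)^{-1}\in(0,3/2)$. Apply
Theorem~\ref{thm:main}(b) with dimension and group size $p'$, and add $p-p'$
null singletons. \qed

\subsection{Asymptotic Setting}\label{app:asy}

Let $\Sigma=\X^T\X/n$ and $Z=\sqrt n(\ols-\beta^0)$. By
Assumption~\ref{asm:fixed} and the Lindeberg--Feller theorem, $Z$ converges
in law to $N(0,\sigma^2\M^{-1})$. Put
\[
U=\sqrt n(\hb-\beta^0),\qquad W=\sqrt n\,\xi=\Sigma(Z-U).
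\]
Define $\pi_j=0$ on $H_1$, $\pi_j=2/3$ on $H_2\setminus H_1$, and $\pi_j=1$
off $H_2$.

\begin{lem}\label{lem:three}
There are $C,\delta_0>0$, depending only on $(\G,\beta^0)$, such that if
$0<\delta=\|\beta-\beta^0\|_1\le\delta_0$ and $\eta\in\Lambda(\beta)$, then
\[
C^{-1}\frac{|\beta_j|}{\delta}\,\delta^{\pi_j}\le\zeta_j\le C\delta^{\pi_j}
\qquad\text{for all }j\notin H .
\]
\end{lem}

\begin{proof}
After rescaling, Theorem~\ref{thm:stab} and Lemma~\ref{lem:load} apply. Let
$\bar\eta$ be as in the theorem. The constant $C$ may change from line to
line.

\emph{Case $j\notin H_2$.} The lower bound is $\zeta_j\ge|\beta_j|$. Let
$g\ni j$ have $\eta_g>0$. This group is not tight, so
$a(g\setminus H)=1-a^0(g)+D(g)\ge1/C$ for small $\delta$. Also
$\eta_g^2\,a(g\setminus H)\le\sum_{i\notin H}\zeta_i^2a_i\le\delta^2$. Hence
$\eta_g\le C\delta$.

\emph{Case $j\in H_2\setminus H_1$.} Here $\bar\zeta_j=0$, so the upper
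bound follows from Theorem~\ref{thm:stab}. For a tight group $g\ni j$, we
have $a_j\le1-a(g\cap H)=D(g)\le C\delta^{2/3}$. Hence
$|\beta_j|=\zeta_j\sqrt{a_j}\le C\delta^{1/3}\zeta_j$.

\emph{Case $j\in V:=H_1\setminus H$.} The upper bound is
$\zeta_j\le\Omega(\beta)$. Since $\Lambda(\beta^0)$ is convex, it contains a
point $\eta^*$ that is positive on every group used by any of its members.
In particular $\zeta_i^*>0$ on $V$. For small $\delta$ we have
\[
\bar\eta\le\eta+\eta^*/2 ,
\]
by Theorem~\ref{thm:stab} where $\eta^*_g>0$, and because $\bar\eta_g=0$
elsewhere. Since $\sum_g\eta_g(1-a(g))=0$, it follows that
\[
0\le\sum_g(\eta_g^*-\bar\eta_g)(1-a(g))
=\sum_{i\in V}a_i(\bar\zeta_i-\zeta_i^*)
\le\sum_{i\in V}a_i(\zeta_i-\zeta_i^*/2).
\]
The equality holds because $\eta^*$ and $\bar\eta$ have the same total, the
same loads on $H$, and zero loads off $H_1$. Therefore
\[
\tfrac12\sum_{i\in V}\alpha_i^2\zeta_i^*\le\sum_{i\in V}|\alpha_i||\beta_i|
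\le\delta\max_{i\in V}|\alpha_i| .
\]
So $\max_{i\in V}|\alpha_i|\le C\delta$, which gives
$|\beta_j|\le C\delta\zeta_j$.
\end{proof}

\begin{lem}\label{lem:second}
Let Assumption~\ref{asm:fixed} hold, and let the $\mu_g\in(0,\infty]$ be any
random weights. Suppose $E\supseteq H$ and that, in probability,
$\sqrt n\bar\mu_j\to0$ for $j\in E$ and $\sqrt n\bar\mu_j\to\infty$ for
$j\notin E$. Then $\mathbb P(\supp(\hb)=E)\to1$, and $U_E$ converges in law
to $N(0,\sigma^2\M_E^{-1})$.
\end{lem}

\begin{proof}
By \eqref{eq:kkt2}, $W_E=o_p(1)$, and $U_jW_j\ge0$ for $j\notin E$. Hence
\[
U^T\Sigma U=U^T\Sigma Z-U^TW\le\|U\|\,(\|\Sigma Z\|+\|W_E\|),
\]
so $U$ and $W$ are $O_p(1)$. Each group meeting $E^c$ has
$\sqrt n\mu_g\to\infty$ in probability. With probability tending to one, all
such groups have $\widehat v_g=0$, and so $U_{E^c}=0$. On that event
$U_E=\Sigma_E^{-1}\{(\Sigma Z)_E-W_E\}$, which has the stated limit. The
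coordinates of $\hb$ in $H$ are nonzero with probability tending to one by
consistency. The same holds on $E\setminus H$, because the limiting
marginals have no atom at zero.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rates}}

For $j\in H$, use $|\ols_j|\le\zeta_j\le\|\ols\|_1$. For $j\notin H$, apply
Lemma~\ref{lem:three} with $\beta=\ols$. The limit of $Z$ is nondegenerate,
so $\delta\asymp_pn^{-1/2}$ and $|\ols_j|/\delta\asymp_p1$. \qed

\subsubsection{Proof of Theorem~\ref{thm:law}}

By \eqref{eq:price} and Theorem~\ref{thm:rates},
\[
\sqrt n\bar\mu_j\asymp_pb_{n,j}:=n^{(1+\gamma\pi_j)/2}\lambda .
\]
Part (a) follows from Lemma~\ref{lem:second}. Because $\sqrt n\lambda\to0$,
the condition in part (b) says exactly that $b_{n,j}\to\infty$ for all
$j\notin H$. It is sufficient by the same lemma.

For necessity, suppose that the oracle property holds while $b_{n,j}$ is
bounded along a subsequence for some $j\notin H$. We work along that
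subsequence. We have $W_H=o_p(1)$, $U_{H^c}=o_p(1)$ and
$Z-U=\Sigma^{-1}W$. Reading the last identity on $H^c$ gives
\begin{equation}\label{eq:schur}
W_{H^c}=\mathcal NZ_{H^c}+o_p(1),\qquad
\mathcal N=\big[(\M^{-1})_{H^c}\big]^{-1},
\end{equation}
where $\mathcal N$ is positive definite.

Suppose $|Z_j|>\|Z\|_1/2$ and $1<\|Z\|_1\le\delta_0\sqrt n$. Then
Lemma~\ref{lem:three} gives $\zeta_j\ge n^{-\pi_j/2}/(2C)$. By
\eqref{eq:price}, $|W_j|\le(2CM)^\gamma b_{n,j}\le C'$ for a constant $C'$.
On the other hand, the open set
\[
\big\{z:\ |z_j|>\|z\|_1/2,\quad\|z\|_1>1,\quad
|(\mathcal Nz_{H^c})_j|>C'+1\big\}
\]
contains all large multiples of $e_j$. The probability that $Z$ lies in it
is therefore bounded away from zero for large $n$, while
$\mathbb P(\|Z\|_1>\delta_0\sqrt n)\to0$. This contradicts
\eqref{eq:schur}. \qed

\begin{thebibliography}{99}

\bibitem[Alon and V\~u(1997)]{alonvu}
Alon, N. and V\~u, V.~H. (1997). Anti-Hadamard matrices, coin weighing,
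threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory
Ser. A} 79, 133--160.

\bibitem[Cook et~al.(1986)]{cook}
Cook, W., Gerards, A.~M.~H., Schrijver, A. and Tardos, \'E. (1986).
Sensitivity theorems in integer linear programming. \emph{Math.
Programming} 34, 251--264.

\bibitem[Fadili et~al.(2021)]{fadili21}
Fadili, J., Nghia, T.~T.~A. and Tran, T.~T.~T. (2021). Sharp, strong and
unique minimizers for low complexity robust recovery. arXiv:2111.05444.

\bibitem[H{\aa}stad(1994)]{hastad}
H{\aa}stad, J. (1994). On the size of weights for threshold gates.
\emph{SIAM J. Discrete Math.} 7, 484--492.

\bibitem[Hoffman(1952)]{hoffman}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear
inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.

\bibitem[Huang et~al.(2008)]{huang}
Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse
high-dimensional regression models. \emph{Statist. Sinica} 18, 1603--1618.

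\bibitem[Jacob et~al.(2009)]{jacob}
Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap
and graph lasso. In \emph{Proceedings of the 26th International Conference
on Machine Learning}, 433--440.

\bibitem[Nardi and Rinaldo(2008)]{nardi}
Nardi, Y. and Rinaldo, A. (2008). On the asymptotic properties of the group
lasso estimator for linear models. \emph{Electron. J. Stat.} 2, 605--633.

\bibitem[Nghia et~al.(2024)]{nghia24}
Nghia, T.~T.~A., Pham, H.~N. and Vo, N.~V. (2024). Stable recovery of
regularized linear inverse problems. arXiv:2412.11313.

\bibitem[Nghia et~al.(2026)]{nghia26}
Nghia, T.~T.~A., Pham, H.~N., Vo, N.~V. and Vu, K.~V.~H. (2026). Isolated
calmness of regularized linear inverse problems. arXiv:2609.06238.

\bibitem[Obozinski et~al.(2011)]{obozinski}
Obozinski, G., Jacob, L. and Vert, J.-P. (2011). Group Lasso with overlaps:
the latent group Lasso approach. arXiv:1110.0413.

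\bibitem[Percival(2012)]{percival}
Percival, D. (2012). Theoretical properties of the overlapping groups
lasso. \emph{Electron. J. Stat.} 6, 269--288. Statement numbers refer to
arXiv:1103.4614.

\bibitem[Rockafellar(1969)]{rockafellar}
Rockafellar, R.~T. (1969). The elementary vectors of a subspace of $R^N$.
In \emph{Combinatorial Mathematics and its Applications}, 104--127.
University of North Carolina Press.

\bibitem[Wei and Huang(2010)]{wei}
Wei, F. and Huang, J. (2010). Consistent group selection in
high-dimensional linear regression. \emph{Bernoulli} 16, 1369--1384.

\bibitem[Yuan and Lin(2006)]{yuan}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression
with grouped variables. \emph{J. R. Stat. Soc. Ser. B} 68, 49--67.

\bibitem[Zou(2006)]{zou}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J.
Amer. Statist. Assoc.} 101, 1418--1429.

\end{thebibliography}
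\end{document}
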